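# MARGINAL VALUES AND QUADRATIC MODELS IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

For an inf-bounded nonlinear program with $\mathscr C^2$ data, Rockafellar estimated the subgradients of the optimal value function by multiplier vectors satisfying a second-order condition. The estimate is sharpened here at every optimal solution where his cone of singular multipliers is pointed. The added condition involves only first and second derivatives at the solution. At a unique solution satisfying the second-order sufficient condition, no estimate in terms of these derivatives can exclude any of the new multipliers. The estimate becomes an equation, and yields an explicit formula for the limiting subgradients, when the solution is unique, the cone is pointed, some multiplier is strictly complementary, and the Hessians avoid a nowhere dense semialgebraic set.

*Key words:* Marginal Values, Lagrange Multipliers, Second-Order Conditions, Limiting Subgradients, Generic Properties.

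## 1. Introduction

Given functions $f_0,\dots,f_m$ of class $\mathscr C^2$ on $\mathbf R^n$ and a vector $u\in\mathbf R^m$, denote by $p(u)$, $X(u)$ and $F(u)$ the optimal value, the optimal set and the feasible set of the problem

$$(\mathrm P_u)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)+u_i\begin{cases}\le 0,& 1\le i\le s,\\ =0,& s<i\le m.\end{cases}$$

As in [11], *inf-boundedness* is assumed throughout:

$$\text{if } u^k \text{ converges, } x^k\in F(u^k) \text{ and } \sup_k f_0(x^k)<\infty, \text{ then } \{x^k\} \text{ is bounded.}\tag{1.1}$$

Then $p$ is lower semicontinuous, and $X(u)$ is nonempty and compact when $p(u)<\infty$.

Let $Y(u)$ and $Y_0(u)$ be the sets of limiting and horizon subgradients of $p$ at such a point [12, Chapter 8]. By [11, Theorem 2], they determine Clarke's subgradient set and the generalized marginal values:

$$\partial p(u)=\operatorname{cl}\operatorname{co}[Y(u)+Y_0(u)],\tag{1.2}$$

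$$p^\uparrow(u;h)=\begin{cases}\sup\{y\cdot h\mid y\in Y(u)\}&\text{if } y\cdot h\le0 \text{ for all } y\in Y_0(u),\\ \infty&\text{otherwise.}\end{cases}\tag{1.3}$$

Each element of $Y(u)$ is a Lagrange multiplier vector, but in a nonconvex problem many multiplier vectors may lie outside $Y(u)$. We ask how precisely the first and second derivatives at an optimal solution can tell the two kinds apart.

The following notation is attached to a pair $(u,x)$ with $x\in F(u)$. Let $I$ be the set of active constraint indices, equalities included. Put $J=\{0\}\cup I$ and $f=(f_i)_{i\in J}$, and regard $\mathbf R^J$ as a coordinate subspace of $\mathbf R^{1+m}$. Write

$$A=\nabla f(x),\qquad H(z,w)=(z\cdot\nabla^2f_i(x)w)_{i\in J},\qquad H[w]=H(w,w),\qquad Hz=H(z,\cdot),$$

$$T=\{v\in\mathbf R^J\mid v_i\le0\text{ for }i\le s,\ v_i=0\text{ for }i>s\},$$

$$W=\{w\mid Aw\in T\},\qquad D=T+\operatorname{rge}A.$$

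Thus $W$ is the critical cone. The polar of the polyhedral cone $D$ is the cone of Fritz John multipliers,

$$\Lambda^1(u,x)=\{\lambda\in T^\circ\mid \lambda A=0\}.$$

Let $M(\xi)=\{w\mid\nabla f_i(\xi)\cdot w=0\text{ for }i\in I\}$, and let $\mathcal M(u,x)$ consist of all limits of subspaces $M(\xi^k)$ with $\xi^k\to x$. Define

$$\Lambda^2(u,x)=\{\lambda\in\Lambda^1(u,x)\mid \text{for some } M\in\mathcal M(u,x),\ \lambda\cdot H[w]\ge0\text{ on }M\},$$

$$K^2(u,x)=\{y\mid(1,y)\in\Lambda^2(u,x)\},\qquad K_0^2(u,x)=\{y\mid(0,y)\in\Lambda^2(u,x)\}.\tag{1.4}$$

Rockafellar refined the first-order estimate of Gauvin [7] as follows.

**Theorem 1** (Rockafellar [11, Proposition 6 and Theorem 6]). *If $p(u)<\infty$, then*

$$Y(u)\subset Y^2(u):=\bigcup_{x\in X(u)}K^2(u,x),\qquad Y_0(u)\subset Y^2_0(u):=\bigcup_{x\in X(u)}K_0^2(u,x),$$

*and hence $\partial p(u)\subset\operatorname{cl}\operatorname{co}[Y^2(u)+Y_0^2(u)]$. If $Y_0^2(u)=\{0\}$, then $p$ is Lipschitz continuous near $u$.*

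This result tests the solutions of nearby problems only against infinitesimal displacements. Those solutions are also optimal against displacements comparable to their distance from $x$, and on that scale the functions are still nearly quadratic. We use this observation to define a multiplier cone $\Lambda^*(u,x)$ that depends only on $T$, $A$ and $H$.

A cone is called *pointed* if no sum of its nonzero elements is zero. The cone $K^2_0(u,x)$ is pointed if there are no equality constraints, if their gradients are linearly independent, or if Rockafellar's qualification $K_0^2(u,x)=\{0\}$ holds. After some preparation in Section 2, we prove three results.

In Section 3, $\Lambda^2$ is replaced in Theorem 1 by $\Lambda^2\cap\Lambda^*$ at every solution where $K_0^2$ is pointed (Theorem 2). At other solutions we do not improve the upper estimate.

In Section 4, $\Lambda^*$ is shown to be best possible at a unique solution satisfying the second-order sufficient condition. All its elements become limiting or horizon subgradients after an arbitrarily small change of the functions that preserves $T$, $A$ and $H$ (Theorem 3).

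In Section 5, we obtain an exact formula for $Y(u)$ and $Y_0(u)$ without changing the functions (Theorem 4). The assumptions are uniqueness of the solution, pointedness of $K_0^2$, existence of one strictly complementary multiplier vector, and genericity of the Hessians. Examples show that neither of the last two can be omitted.

The related literature has mostly pursued other questions. Arutyunov [1], Arutyunov and Karamzin [3] and Mascarenhas [10] obtain necessary conditions in which the Hessian of the Lagrangian is nonnegative on a suitable subspace. Example 1 below shows that the restrictions of the Hessians to critical directions do not determine $\partial p(u)$. Ye and Zhang [13] sharpen subgradient estimates by means of enhanced first-order multipliers, and Bai and Ye [4] estimate directional subdifferentials. The perturbation theory in Bonnans and Shapiro [5] uses auxiliary quadratic problems to compute ordinary directional derivatives of $p$, and the rescaling in our Proposition 5 is of that kind. The exact formula closest to ours is [11, Theorem 5]. It requires a single multiplier with positive Hessian on $W\setminus\{0\}$, together with semicontinuity hypotheses on the second-order multiplier sets. Theorem 4 requires neither.

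## 2. Subgradients and inner normals

A vector $\lambda$ is a *proximal inner normal* to a closed set $C$ at $a\in C$ if, for some $r\ge0$,

$$\lambda\cdot(a'-a)+r|a'-a|^2\ge0\quad\text{for all }a'\in C.$$

Limits of such vectors, taken at points tending to $a$, are the *inner normals* at $a$. They form a closed cone, the negative of the limiting normal cone. This cone contains a nonzero vector when $a$ is a boundary point. It also contains every *regular* inner normal, that is, every $\lambda$ with $\lambda\cdot(a'-a)\ge-o(|a'-a|)$ on $C$ [12, 6.18 and 6.19].

Let $\Lambda(u)$ be the cone of inner normals at $\bar a=(p(u),-u)$ to the closed set

$$E=\{a\in\mathbf R^{1+m}\mid \exists\,\xi:\ f_i(\xi)\le a_i\text{ for }0\le i\le s,\ f_i(\xi)=a_i\text{ for }i>s\}.$$

Since $E=\{(\alpha,-u')\mid\alpha\ge p(u')\}$, we have $\Lambda(u)\ne\{0\}$ and, by [12, Theorem 8.9],

$$Y(u)=\{y\mid(1,y)\in\Lambda(u)\},\qquad Y_0(u)=\{y\mid(0,y)\in\Lambda(u)\}.\tag{2.1}$$

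The next two propositions are standard tools for producing normals (cf. [12, 6.18]).

**Proposition 1.** *Suppose closed sets $C^j$ converge to $C$ in the Painlevé–Kuratowski sense, and $\lambda$ is an inner normal to $C$ at $a$. Then the sets $C^j$ have proximal inner normals $\lambda^j\to\lambda$ at points $a^j\to a$.*

**Proof.** By a diagonal argument we may take $\lambda$ to be proximal. For small $t>0$, the only point of $C$ nearest to $a-t\lambda$ is $a$. Points $a^j\in C^j$ nearest to $a-t\lambda$ therefore converge to $a$. Take $\lambda^j=\lambda+(a^j-a)/t$. ∎

**Proposition 2.** *Let $\varphi$ be a $\mathscr C^2$ mapping between Euclidean spaces with $\varphi(0)=0$. Let $K$ be a closed convex cone, and let $\lambda\in K^\circ$ satisfy $\lambda\nabla\varphi(0)=0$. Suppose that, for some $\eta>0$,*

$$w^j\to0,\qquad b^j\in\varphi(w^j)-K,\qquad\lambda\cdot b^j<-\eta|b^j|.$$

*Then some unit vector $w$ satisfies $\nabla\varphi(0)w\in K$ and $\lambda\cdot\nabla^2\varphi(0)[w]\le0$. The last inequality is strict if $\operatorname{dist}(\varphi(w^j),K)\ge\alpha|w^j|^2$ for a constant $\alpha>0$.*

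**Proof.** We have

$$\tfrac12\lambda\cdot\nabla^2\varphi(0)[w^j]+o(|w^j|^2)=\lambda\cdot\varphi(w^j)\le\lambda\cdot b^j<-\eta\operatorname{dist}(\varphi(w^j),K).$$

Hence $w^j\neq0$ and $\operatorname{dist}(\varphi(w^j),K)=O(|w^j|^2)$. Any cluster point of $w^j/|w^j|$ has the required properties. ∎

We also need the sequences behind Theorem 1, together with an inequality that holds on a ball of fixed radius. From now on $B_\rho$ is the closed ball of radius $\rho$ around $x$.

**Proposition 3.** *For each $\lambda\in\Lambda(u)$ there exist $x\in X(u)$, $\rho>0$, and sequences $x^k\to x$, $\lambda^k\to\lambda$ in $\mathbf R^J$ and $r_k\ge0$ such that*

$$\lambda^k\cdot v+r_k|v|^2\ge0\quad\text{for all }v\in f(B_\rho)-f(x^k)-T.\tag{2.2}$$

*Moreover $\lambda\in\Lambda^2(u,x)$, and with $A^k=\nabla f(x^k)$ one has*

$$\lambda^k\in T^\circ,\qquad\lambda^kA^k=0,\qquad\lambda^k\cdot\nabla^2f(x^k)[w]\ge0\ \text{ when }A^kw\in T.\tag{2.3}$$

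**Proof.** Take proximal inner normals $\lambda^k\to\lambda$ to $E$ at points $a^k\to\bar a$. Let $x^k$ represent $a^k$ as in the definition of $E$. By (1.1), a subsequence of $x^k$ converges to some $x\in X(u)$.

For small $\rho$ and large $k$ we have $f_i(\xi)<a_i^k$ for all $\xi\in B_\rho$ and $i\notin J$. Hence $\lambda^k\in\mathbf R^J$, and $a^k+v\in E$ for every $v$ in (2.2). This proves (2.2).

To get (2.3), substitute successively

- $v=-t\tau$ with $\tau\in T$;
- $v=f(x^k+tw)-f(x^k)$;
- $v=f(x^k+tw)-f(x^k)-tA^kw$ with $A^kw\in T$;

and let $t\downarrow0$. If $w\in M(x^k)$, one of $\pm A^kw$ lies in $T$. Passing to a convergent subsequence of the subspaces $M(x^k)$, we obtain $\lambda\in\Lambda^2(u,x)$. ∎

## 3. Estimates in terms of quadratic models

For a compact set $\Delta$, write $\sigma_\Delta(v)=\max_{\mu\in\Delta}\mu\cdot v$.

Let $\Lambda^*(u,x)$ consist of $0$ and all vectors $\lambda$ with the following property. There exist a compact convex set $\Delta\subset T^\circ\setminus\{0\}$ containing $\lambda$, vectors $z^k\to0$ and $\lambda^k\to\lambda$, and matrices $A^k$ such that

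$$A^k=A+Hz^k+o(|z^k|),\qquad\lambda^k\in T^\circ,\qquad\lambda^kA^k=0,\tag{3.1}$$

$$\min\{\lambda\cdot H[w]\mid A^kw\in T,\ |w|\le1\}\to0,\tag{3.2}$$

$$\liminf_{k\to\infty,\ w\to0}\ |w|^{-2}\,\sigma_\Delta\big(A^kw+\tfrac12H[w]\big)\ge0.\tag{3.3}$$

We allow $z^k=0$, in which case $A^k=A$. The set $\Lambda^*(u,x)$ is a subcone of $\Lambda^1(u,x)$ determined by $T$, $A$ and $H$. Define $K^*(u,x)$ and $K_0^*(u,x)$ from it as in (1.4).

Conditions (3.1) and (3.2) are limits of classical conditions, of the sort already present in [11, Section 4]. The new requirement is (3.3), in which $k$ and $w$ vary independently. When $s=m$ one can take $\Delta$ to be a multiple of the unit simplex, and (3.3) then reads

$$\max_{i\in J}\big(A^kw+\tfrac12H[w]\big)_i\ge-o(|w|^2).$$

Thus the quadratic models of the objective and the constraints cannot all be decreased at a quadratic rate.

**Theorem 2.** *Let $p(u)<\infty$ and $\lambda\in\Lambda(u)$. There is a point $x\in X(u)$ such that $\lambda\in\Lambda^2(u,x)$, and such that also $\lambda\in\Lambda^*(u,x)$ if $K_0^2(u,x)$ is pointed.*

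The difficulty comes from dependent equality constraints, since a solution of their quadratic model need not be near a solution of the true equations. The following proposition overcomes it. It is related to Arutyunov's implicit function theorem at abnormal points [2], and its proof uses the penalty method, as in [1]. We need a version under Rockafellar's hypothesis.

**Proposition 4.** *Let $x\in X(u)$, and suppose $K^2_0(u,x)$ is pointed. There is a vector $e\in\mathbf R^J$ with*

$$\mu\cdot e\ge2|\mu|\quad\text{for all }\mu\in\Lambda^2(u,x).\tag{3.4}$$

*For each $\rho>0$ there is a $\delta>0$ such that*

$$f(\xi)+t(e+v)\in f(B_\rho)-T\quad\text{when }\xi\in B_\delta,\ 0\le t\le\delta,\ |v|\le1.\tag{3.5}$$

**Proof.** The collection $\mathcal M(u,x)$ is compact, so $\Lambda^2(u,x)$ is closed. This cone is pointed, because $\mu_0\ge0$ on it and $K_0^2(u,x)$ is pointed. The convex hull of its unit vectors is thus a compact set missing $0$. Separation gives (3.4).

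Decrease $\rho$ so that the inactive constraints hold on $B_\rho$. After a further decrease, there is an $\eta>0$ such that the conditions

$$\begin{gathered}\zeta\in B_\rho,\qquad\mu\in T^\circ,\qquad\mu_0=1,\qquad|\mu\nabla f(\zeta)|\le4\eta\rho,\\ \mu\cdot\nabla^2f(\zeta)[w]\ge-2\eta|w|^2\quad\text{for all }w\in M(\zeta)\end{gathered}\tag{3.6}$$

imply $\mu\cdot e\ge|\mu|$. Otherwise we could let $\eta,\rho\to0$ and take limits of $\mu/|\mu|$ and $M(\zeta)$, obtaining a unit vector of $\Lambda^2(u,x)$ that violates (3.4).

For $\xi$, $t$, $v$ as in (3.5) and $r>0$, put $b(t)=f(\xi)+t(e+v)$ and

$$\psi_r(a)=a_0+\frac r2\sum_{i\in I,\,i\le s}\max\{a_i,0\}^2+\frac r2\sum_{i>s}a_i^2,$$

$$\phi(t)=\min_{\zeta\in B_\rho}\big\{\psi_r(f(\zeta)-b(t))+\eta|\zeta-\xi|^2\big\}.$$

There is a $\delta\in(0,\rho)$ such that, for all large $r$ and all these $\xi,t,v$, the expression in braces is positive on the boundary of $B_\rho$. If not, letting $\delta\to0$ and $r\to\infty$ would give a point $\zeta\in F(u)$ with $f_0(\zeta)+\eta\rho^2\le f_0(x)$.

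Fix $\xi$, $v$ and a large $r$. Let $\beta>0$ be the minimum of the expression in braces over boundary points $\zeta$ and $t\in[0,\delta]$. The function $\phi$ is Lipschitz continuous, and $\phi(0)\le0$.

When $\phi(t)<\beta$, a minimizer $\zeta$ is an interior point. Set $\mu=\nabla\psi_r(f(\zeta)-b(t))$. Stationarity gives $\mu\nabla f(\zeta)=-2\eta(\zeta-\xi)$. Along $\zeta+\alpha w$ with $w\in M(\zeta)$, the constraint values change by $O(\alpha^2)$. Since $\psi_r$ is continuously differentiable and is linear in $a_0$, the expression in braces changes by

$$\alpha^2\big(\tfrac12\mu\cdot\nabla^2f(\zeta)[w]+\eta|w|^2\big)+o(\alpha^2).$$

Thus (3.6) holds. The upper right derivative of $\phi$ at $t$ is therefore at most $-\mu\cdot(e+v)\le0$.

It follows that $\phi\le0$ on $[0,\delta]$. For fixed $t$, let $r\to\infty$. A cluster point $\zeta\in B_\rho$ of the minimizers satisfies $f(\zeta)-b(t)\in T$, which is (3.5). ∎

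**Proof of Theorem 2.** Take $x$, $\rho$, $x^k$ and $\lambda^k$ from Proposition 3. We may assume that $\lambda\ne0$ and that $K_0^2(u,x)$ is pointed. By (2.3), conditions (3.1) and (3.2) hold with $z^k=x^k-x$ and $A^k=\nabla f(x^k)$.

Take $e$ and $\delta$ from Proposition 4. Scale $\lambda$ so that $\lambda\cdot e=1$, and hence $|\lambda|\le\frac12$. Then $\lambda$ belongs to

$$\Delta=\{\mu\in T^\circ\mid\mu\cdot e=1,\ |\mu|\le1\}.$$

We claim that for all large $k$, and all $\xi$ in a neighborhood of $x$ independent of $k$,

$$\sigma_\Delta(f(\xi)-f(x^k))\ge0.\tag{3.7}$$

Suppose that $a=f(\xi)-f(x^k)$ has $\sigma_\Delta(a)<0$. The open convex cone

$$\{\tau-t(e+v)\mid\tau\in T,\ t>0,\ |v|<1\}$$

has as its polar the cone generated by $\Delta$. It therefore contains $a$, say $a=\tau-t(e+v)$. From $\lambda\cdot a\le-t/2$ we get $t\le|a|$. So (3.5) applies when $\xi$ and $x^k$ are near enough to $x$. For every sufficiently small vector $b$ it gives

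$$f(x^k)+b=f(\xi)+t(e+v+b/t)-\tau\in f(B_\rho)-T.$$

Then (2.2) forces $\lambda^k=0$, which is false for large $k$. This proves (3.7).

Finally, continuity of $\nabla^2f$ gives

$$f(x^k+w)-f(x^k)=A^kw+\tfrac12H[w]+o(|w|^2)$$

as $k\to\infty$ and $w\to0$ jointly. Hence (3.7) implies (3.3). ∎

**Corollary 1.** *Suppose $p(u)<\infty$ and $K_0^2(u,x)$ is pointed for each $x\in X(u)$. Put*

$$Y^*(u)=\bigcup_{x\in X(u)}[K^2(u,x)\cap K^*(u,x)],\qquad Y_0^*(u)=\bigcup_{x\in X(u)}[K_0^2(u,x)\cap K_0^*(u,x)].$$

*Then $Y(u)\subset Y^*(u)$, $Y_0(u)\subset Y_0^*(u)$, and*

$$\partial p(u)\subset\operatorname{cl}\operatorname{co}[Y^*(u)+Y_0^*(u)].$$

*If $y\cdot h\le0$ for all $y\in Y_0^*(u)$, then $p^\uparrow(u;h)\le\sup\{y\cdot h\mid y\in Y^*(u)\}$.*

**Proof.** Combine Theorem 2 with (2.1), (1.2) and (1.3). ∎

The necessary condition in [11, Theorem 7] is strengthened correspondingly.

**Corollary 2.** *If $x$ is locally optimal in $(\mathrm P_u)$ and $K_0^2(u,x)=\{0\}$, then $K^2(u,x)\cap K^*(u,x)\neq\emptyset$.*

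**Proof.** Add $c|\xi-x|^4$ to $f_0(\xi)$. This leaves the multiplier sets at $x$ unchanged, and by (1.1) it makes $x$ the unique solution when $c$ is large. Apply Theorem 2 to a nonzero $\lambda\in\Lambda(u)$. The hypothesis excludes $\lambda_0=0$. ∎

## 4. Attainment of the estimates

For the converse we use the second-order sufficient condition in its Fritz John form (see [5, 9]): for each nonzero $w\in W$, some $\mu\in\Lambda^1(u,x)$ has $\mu\cdot H[w]>0$. Equivalently,

$$H[w]\notin D\quad\text{for all }w\in W\setminus\{0\}.\tag{4.1}$$

Let $d(v)=\operatorname{dist}(v,T)$. Under (4.1) we can fix $\gamma,\rho>0$ such that

$$d\big(Aw+\tfrac12H[w]\big)\ge3\gamma|w|^2\quad\text{for }|w|\le2\rho.$$

Indeed, if the left side were $o(|w^j|^2)$ along a sequence $w^j\to0$, a cluster point $w$ of $w^j/|w^j|$ would satisfy $Aw\in T$ and $H[w]\in D$. Decrease $\rho$ so that $|\nabla^2f-H|\le\gamma$ on $B_\rho$, in operator norm, and the inactive constraints hold strictly there.

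Consider the $\mathscr C^2$ mappings $g:\mathbf R^n\to\mathbf R^J$ that vanish outside $B_\rho$ and satisfy

$$g(x)=0,\qquad\nabla g(x)=0,\qquad\nabla^2g(x)=0.$$

They form a Banach space under $\|g\|=\sup|\nabla^2g|$. Let $\mathcal G$ be its open ball of radius $\gamma$ around $0$. Replacing $f$ by $f^g=f+g$ preserves (1.1) and the data $T$, $A$, $H$. Denote the cone $\Lambda(u)$ of the resulting problem by $\Lambda_g(u)$.

**Theorem 3.** *Suppose $X(u)=\{x\}$ and (4.1) holds. Then $x$ remains the unique solution for every $g\in\mathcal G$. For all $g$ in a dense $G_\delta$ subset of $\mathcal G$,*

$$\Lambda_g(u)\supset\Lambda^*(u,x).\tag{4.2}$$

*If the gradients of the equality constraints at $x$ are linearly independent, in particular if $s=m$, then (4.2) holds with equality.*

Under the hypotheses of the first sentence, then, any generally valid upper estimate of $Y(u)$ in terms of $T$, $A$ and $H$ must contain $K^*(u,x)$. Any such estimate of $\partial p(u)$ must contain $\operatorname{cl}\operatorname{co}[K^*(u,x)+K_0^*(u,x)]$. The set $K^2(u,x)$ uses gradients at points other than $x$, which is why we retain it in Corollary 1.

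**Proof.** Let $L=|H|+2\gamma$. For $g\in\mathcal G$ and $\xi,\xi'\in B_\rho$, Taylor expansion at $\xi'$ gives

$$d(f^g(\xi)-f^g(\xi'))\ge2\gamma|\xi-\xi'|^2-L|\xi'-x|\,|\xi-\xi'|.\tag{4.3}$$

Taking $\xi'=x$, and recalling that nothing changes outside $B_\rho$, we see that $x$ is still the unique solution. By (1.1), the points representing elements of the modified set $E$ near $\bar a$ all lie in $B_\rho$. The inactive coordinates of such elements are unrestricted. Consequently

$$\Lambda_g(u)\text{ is the cone of inner normals to }C_g:=f^g(B_\rho)-T\text{ at }f(x).\tag{4.4}$$

For nonzero $\lambda\in\Lambda^*(u,x)$ and $\nu>0$, let $\mathcal O(\lambda,\nu)$ be the set of $g\in\mathcal G$ for which $C_g$ has a proximal inner normal $\lambda'$ at some point $a$, with $|\lambda'-\lambda|<\nu$ and $|a-f(x)|<\nu$. This set is open by Proposition 1.

It suffices to prove that it is dense. We can then intersect over $\nu=1,\frac12,\frac13,\dots$ and a countable dense set of vectors $\lambda$, and obtain (4.2) from Baire's theorem. Fix $g\in\mathcal G$, take $\Delta$ and sequences as in (3.1)–(3.3), and translate so that $x=0$.

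Suppose first that $z^k=0$ for infinitely many $k$. Then $\lambda\cdot H[w]\ge0$ on $W$ by (3.2). Inequality (4.3) with $\xi'=0$ and the strict case of Proposition 2 show that $\lambda$ is a regular inner normal to $C_g$ at $f(0)$. Hence $g\in\mathcal O(\lambda,\nu)$.

We may now assume that $t_k=|z^k|>0$ for all $k$. Choose $e$ with $\mu\cdot e\ge|\mu|$ on $\Delta$, and put $c=4|e|+1$. Fix $\theta\in(0,\frac12]$ such that

$$16c\theta\le1,\qquad\theta^{-1}-1\ge L/\gamma.$$

Let $\chi:\mathbf R^n\to[0,1]$ be smooth, equal to $1$ for $\theta\le|\xi|\le1/\theta$, and supported in $\theta/2\le|\xi|\le2/\theta$. For $\epsilon>0$ define

$$Q^k(w)=A^kw+\tfrac12H[w]+2\epsilon|w|^2e.$$

Since $|\mu|\,d(v)\ge\mu\cdot v$ for $\mu\in T^\circ$, condition (3.3) gives

$$d(Q^k(w))\ge\epsilon|w|^2\tag{4.5}$$

for all large $k$ and all $w$ in a neighborhood of $0$ independent of $k$.

We insert this model on an annulus containing $z^k$. Put

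$$R^k(\xi)=Q^k(\xi-z^k)-Q^k(-z^k)-f^g(\xi)+f^g(0),$$

$$g'(\xi)=g(\xi)+\chi(\xi/t_k)R^k(\xi).$$

We have $R^k(0)=0$, and (3.1) gives $|\nabla R^k(0)|\le c\epsilon t_k$ for large $k$. For large $k$ and $|\xi|\le2t_k/\theta$, continuity of $\nabla^2f^g$ then gives

$$|\nabla^2R^k(\xi)|\le c\epsilon,\qquad|\nabla R^k(\xi)|\le c\epsilon(t_k+|\xi|),\qquad|R^k(\xi)|\le c\epsilon|\xi|(t_k+|\xi|).$$

Thus $\|g'-g\|\le c'\epsilon$, with $c'$ independent of $\epsilon$ and $k$. For small $\epsilon$ and large $k$, the mapping $g'$ belongs to $\mathcal G$ and is as near to $g$ as we wish.

Next we verify that

$$d\big(f^{g'}(\xi)-f^{g'}(z^k)\big)\ge\min\{\epsilon/2,\gamma\}\,|\xi-z^k|^2\quad\text{for all }\xi\in B_\rho.\tag{4.6}$$

For $|\xi|\ge t_k/\theta$ this follows from (4.3) and the choice of $\theta$. For $|\xi|\le t_k/\theta$ we use

$$f^{g'}(\xi)-f^{g'}(z^k)=Q^k(\xi-z^k)-(1-\chi(\xi/t_k))R^k(\xi).$$

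The last term vanishes unless $|\xi|<\theta t_k$. In that case its norm is at most

$$2c\epsilon\theta t_k^2\le\epsilon t_k^2/8\le\tfrac12\epsilon|\xi-z^k|^2.$$

So (4.5) completes the proof of (4.6).

Near $z^k$, the mapping $f^{g'}$ differs from $Q^k(\cdot-z^k)$ by a constant. By (3.2) and $\lambda\cdot e>0$, we have for large $k$

$$\lambda^k\cdot\big(H[w]+4\epsilon|w|^2e\big)>0\quad\text{when }A^kw\in T,\ w\ne0.$$

Proposition 2 and (4.6) now show that $\lambda^k$ is a regular inner normal to $C_{g'}$ at $f^{g'}(z^k)$. As $k\to\infty$, these vectors tend to $\lambda$ and these points tend to $f(0)$. Hence $g'\in\mathcal O(\lambda,\nu)$ for large $k$, and density is proved.

If the equality gradients are independent, $\Lambda^1(u,x)$ is pointed. Theorem 2 then applies to every $f^g$ and gives the reverse of (4.2). ∎

## 5. Exact formulas in terms of second derivatives

We return to the given functions and seek a formula free of sequences. Assume in this section that *$W$ is a subspace*. Since $T$ is pointed, this means that $W=\ker A$, or equivalently $T\cap\operatorname{rge}A=\{0\}$. By separation, it is also equivalent to the existence of $\ell$ with

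$$\ell A=0,\qquad\ell\cdot\tau\le-|\tau|\quad\text{for all }\tau\in T.\tag{5.1}$$

In other words, at least one Kuhn–Tucker vector is strictly complementary.

Let $\Lambda^\sharp(u,x)$ consist of the vectors $\lambda\in\Lambda^1(u,x)$ for which some $z\in\mathbf R^n$ satisfies

$$\lambda\cdot H(z,w)=0\quad\text{for all }w\in W,\tag{5.2}$$

$$\lambda\cdot H[w]>0\quad\text{for all }w\in W\setminus\{0\}\text{ with }H(z,w)\in D,\tag{5.3}$$

$$H[z']-H[z]\notin D\quad\text{for all }z'\in z+W\text{ other than }\pm z.\tag{5.4}$$

Put $K^\sharp(u,x)=\{y\mid(1,y)\in\Lambda^\sharp(u,x)\}$.

The choice $z=0$ gives exactly the multipliers that satisfy the classical second-order sufficient condition. In general, (5.4) says that $z$ is, up to sign, the only solution of a quadratic problem on $z+W$. Conditions (5.2) and (5.3) are the first- and second-order conditions for that problem at $z$. Note that $z$ need not be a critical direction.

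**Theorem 4.** *Fix $T$ and $A$ such that $W$ is a subspace. In the space of symmetric bilinear mappings $H$ there is an open dense semialgebraic set $\Omega$, depending only on $T$ and $A$, with the following property. Suppose a problem has $X(u)=\{x\}$, its data at $x$ are $T$, $A$ and $H\in\Omega$, and $K_0^2(u,x)$ is pointed. Then*

$$\Lambda(u)=\Lambda^*(u,x)=\operatorname{cl}\Lambda^\sharp(u,x).\tag{5.5}$$

*In particular, $Y(u)=\operatorname{cl}K^\sharp(u,x)$. If $K_0^2(u,x)=\{0\}$, then also*

$$\partial p(u)=\operatorname{cl}\operatorname{co}K^\sharp(u,x),\qquad p^\uparrow(u;h)=\sup\{y\cdot h\mid y\in K^\sharp(u,x)\}.\tag{5.6}$$

The complement of $\Omega$ has measure zero. The gradients are held fixed, so genericity does not remove their linear dependence or make the multiplier unique.

The proof occupies three propositions. The first is a lower estimate that needs neither genericity nor pointedness.

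**Proposition 5.** *If $X(u)=\{x\}$, $W$ is a subspace and (4.1) holds, then $\Lambda^\sharp(u,x)\subset\Lambda(u)$.*

**Proof.** Let $\lambda\in\Lambda^1(u,x)$ and $z$ satisfy (5.2)–(5.4). With $\rho$ as in Section 4, put

$$C=f(B_\rho)-T,\qquad C^t=t^{-2}[C-f(x+tz)],$$

$$\Phi(w)=H(z,w)+\tfrac12H[w]=\tfrac12(H[z+w]-H[z]).\tag{5.7}$$

We claim that $C^t\to C^0:=\Phi(W)-D$ as $t\downarrow0$. For $w\in W$ and $v\in\mathbf R^n$,

$$f(x+tz+tw+t^2v)-f(x+tz)=t^2(Av+\Phi(w))+o(t^2).$$

So every point of $C^0$ is a limit of points of $C^t$.

Conversely, suppose that the points

$$b^t=t^{-2}[f(x+tz+\omega^t)-f(x+tz)-\tau^t]\in C^t$$

converge along a sequence $t\downarrow0$, where $\tau^t\in T$ and $x+tz+\omega^t\in B_\rho$. By (4.3), $\omega^t=O(t)$. Along a subsequence $\omega^t/t\to w$, and $Aw\in T$. Then

$$b^t=\Phi(w)+t^{-2}(A\omega^t-\tau^t)+o(1).$$

The limit lies in $\Phi(W)-D$ because $D$ is closed. This proves the claim.

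Next, $\lambda$ is a regular inner normal to $C^0$ at $0$. Otherwise there are $w^j\in W$ and $b^j\in\Phi(w^j)-D$ with $b^j\to0$ and $\lambda\cdot b^j<-\eta|b^j|$, for some $\eta>0$. By (4.1), the sequence $w^j$ is bounded, and we may assume $w^j\to w$. Then $\Phi(w)\in D$, so $z+w=\pm z$ by (5.4).

If $w\neq0$, then $z\in W$, and we replace $w^j$ by $-2z-w^j$. This does not change $\Phi(w^j)$. Thus we may assume $w^j\to0$. Proposition 2, applied to $\Phi|_W$ and $D$, now contradicts (5.3).

By Proposition 1, $\lambda$ is a limit of proximal inner normals to $C^t$ at points tending to $0$. These are proximal inner normals to $C$ at points tending to $f(x)$. Apply (4.4) with $g=0$. ∎

Since $T$ and $A$ are fixed, we now write $\Lambda^*(H)$ and $\Lambda^\sharp(H)$ for the two cones.

**Proposition 6.** *There is an open dense semialgebraic set $\Omega_1$ such that the following hold for $H\in\Omega_1$.*

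(a) *If $\Lambda^*(H)\ne\{0\}$, then (4.1) holds.*

(b) *If $z\in W\setminus\{0\}$ and $\lambda\in D^\circ\setminus\{0\}$ satisfy (5.2), then neither $H[z]$ nor $-H[z]$ belongs to $D$.*

**Proof.** For $\Sigma\subset\{i\in J\mid i\le s\}$, let $L_\Sigma=\operatorname{rge}A+\mathbf R^\Sigma$. The mapping $(w,H)\mapsto H[w]\bmod L_\Sigma$ is a submersion for $w\in W\setminus\{0\}$. By the parametric transversality theorem [8, Chapter 2], zero is a regular value of $w\mapsto H[w]\bmod L_\Sigma$ for almost every $H$. That is,

$$w\in W\setminus\{0\},\ H[w]\in L_\Sigma\quad\Longrightarrow\quad H(w,W)+L_\Sigma=\mathbf R^J.\tag{5.8}$$

The mappings $H$ violating (5.8) for some $\Sigma$ form a semialgebraic null set. Let $\Omega_1$ be the complement of its closure.

(a) In (3.3), first let $k\to\infty$. Then substitute $tw+t^2v$ with $w\in W$, and let $t\downarrow0$. This gives $\sigma_\Delta(Av+\frac12H[w])\ge0$, so $\sigma_\Delta\ge0$ on $\frac12H[W]-D$.

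Suppose that $\frac12H[w]=\tau+Av$ with $w\in W\setminus\{0\}$ and $\tau\in T$. Let $\Sigma$ be the support of $\tau$. By (5.8), the mapping

$$(w',\tau',v')\mapsto\tfrac12H[w']-\tau'-Av'\quad\text{on }W\times\mathbf R^\Sigma\times\mathbf R^n$$

is a submersion at $(w,\tau,v)$. All nearby $\tau'$ lie in $T$, so $\frac12H[W]-D$ is a neighborhood of $0$. Then $\sigma_\Delta\ge0$ everywhere, contrary to $0\notin\Delta$.

(b) Suppose $\pm H[z]=\tau+Av$ with $\tau\in T$ of support $\Sigma$. By (5.2), $\lambda\cdot\tau=0$. Each product $\lambda_i\tau_i$ is nonpositive, so $\lambda\perp L_\Sigma$. Also $\lambda\perp H(z,W)$, and this contradicts (5.8). ∎

The main step is to absorb the matrices $A^k$ of (3.1) into a small change of the Hessians.

**Proposition 7.** *Let $H\in\Omega_1$ and $\lambda\in\Lambda^*(H)\setminus\{0\}$. Arbitrarily near $(H,\lambda)$ there are pairs $(H',\lambda')$ with $\lambda'\in\Lambda^\sharp(H')$.*

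**Proof.** Take $\Delta$ and sequences as in (3.1)–(3.3), and choose $e$ with $\mu\cdot e\ge1$ on $\Delta$. If $z^k=0$ infinitely often, then $\lambda\cdot H[w]\ge0$ on $W$. In that case we can use $H'[w]=H[w]+\epsilon|w|^2e$, $\lambda'=\lambda$ and $z=0$.

Otherwise we may assume $t_k=|z^k|>0$ and $z^k/t_k\to z$. Then

$$A^k=A+t_kHz+o(t_k),\qquad|z|=1.\tag{5.9}$$

From $\lambda^kA^k=0$ it follows that $\lambda$ and $z$ satisfy (5.2).

*Step 1: directions near $\pm z$.* By Proposition 6(a), for $H'$ near $H$ the solutions of

$$H'(z,w)+\tfrac12H'[w]\in D,\qquad w\in W,\tag{5.10}$$

are uniformly bounded. Write $w^\perp=w-(z\cdot w)z$, and call $w\in W$ *narrow* if $|w^\perp|<\theta|w|$. We can fix $\theta\in(0,1)$ so that, for all $H'$ near $H$,

$$\begin{gathered}\text{no narrow }w\text{ has }H'(z,w)\in D,\\ \text{every narrow solution of (5.10) has }|w+2z|<1.\end{gathered}\tag{5.11}$$

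If $z\notin W$, choose $\theta$ so small that there are no narrow vectors. If $z\in W$, the first assertion follows from Proposition 6(b), since $D$ is closed.

For the second assertion, consider narrow solutions as $\theta\to0$ and $H'\to H$. Write them as $w=\alpha\hat w$, with $\alpha\ne0$ and unit vectors $\hat w\to z$. Dividing (5.10) by $|\alpha|$, we find that for each cluster value $\bar\alpha$, one of $\pm(1+\bar\alpha/2)H[z]$ lies in $D$. By Proposition 6(b), $\bar\alpha=-2$. Hence $w\to-2z$.

*Step 2: construction of $H'$ and $\lambda'$.* We take $\epsilon>0$ small and then $k$ large. The constants in $O(\cdot)$ are independent of $\epsilon$ and $k$, once $k$ is large enough for the given $\epsilon$. Terms $o(1)$ tend to zero as $k\to\infty$ with $\epsilon$ fixed.

Let $V=W^\perp$ and $U=(\operatorname{rge}A)^\perp$, and let $\pi$ be the orthogonal projection on $U$. A vector $v$ lies in $D$ exactly when $\pi v\in\pi T$. Since $A$ maps $V$ isomorphically onto $\operatorname{rge}A$, the projection $\pi_k$ on $U$ along $A^kV$ exists for large $k$, and $\pi_k\to\pi$.

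With $\ell\in U$ as in (5.1), define

$$\Theta v=v+\epsilon^2(\ell\cdot v)\pi e\quad(v\in U),$$

$$\Gamma=t_k^{-1}\Theta^{-1}\pi_kA^k|_W,\qquad\lambda'=\pi\lambda^k+\epsilon^2(\lambda^k\cdot\pi e)\ell.$$

Then $\lambda'\in U$, and $\lambda'\cdot v=\lambda^k\cdot\Theta v$ for $v\in U$. Because $\lambda^k$ annihilates the range of $A^k$, we obtain

$$\lambda'\cdot\Gamma w=0\quad\text{for all }w\in W.\tag{5.12}$$

As $k\to\infty$ we have $\lambda'\to\lambda+\epsilon^2(\lambda\cdot e)\ell$. Hence $\lambda'=\lambda+O(\epsilon^2)$, and

$$\lambda'\cdot\tau\le-\tfrac12\epsilon^2|\tau|\quad\text{for all }\tau\in T.\tag{5.13}$$

In particular $\lambda'\in D^\circ$.

By (5.9), the linear mapping $G=\Gamma-\pi Hz|_W$ has norm $O(\epsilon^2)$. Extend it by zero on $V$, and define $H'$ through its quadratic mapping:

$$H'[w]=H[w]+2(z\cdot w)Gw-(z\cdot w)^2Gz+2\epsilon\theta^{-2}|w^\perp|^2e.$$

Then $H'=H+O(\epsilon)$ and

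$$\pi H'(z,w)=\Gamma w\quad\text{for all }w\in W.\tag{5.14}$$

If $w\in W$ is nonzero and not narrow, then

$$\tfrac12H'[w]=\tfrac12H[w]+(\kappa e+O(\epsilon^2))|w|^2,\qquad\epsilon\le\kappa\le\epsilon\theta^{-2}.\tag{5.15}$$

*Step 3: conditions (5.2) and (5.3).* The first holds for $(H',\lambda',z)$ by (5.12) and (5.14).

Let $w\in W\setminus\{0\}$ have $H'(z,w)\in D$. Then $w$ is not narrow, and $\Gamma w=\pi\tau$ for some $\tau\in T$. By (5.12) and (5.13), $\tau=0$. Thus $A^kw\in A^kV$, so $A^k(w+v)=0$ for some $v\in V$ with $|v|=O(t_k|w|)$. From (3.2) we get $\lambda\cdot H[w]\ge-o(1)|w|^2$. Now (5.15) gives

$$\lambda'\cdot H'[w]\ge(2\epsilon-O(\epsilon^2)-o(1))|w|^2>0.$$

*Step 4: condition (5.4).* We first show that, for large $k$, every nonzero solution of (5.10) is narrow. Suppose instead that for infinitely many $k$ there is a nonzero solution $w$ that is not narrow. These solutions are bounded by Step 1.

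Put $q=\frac12H'[w]$. Then $\Gamma w+\pi q=\pi\tau$ for some $\tau\in T$, and (5.1) gives $|\tau|\le-\ell\cdot\pi\tau=O(|w|)$. Applying $\Theta$, we obtain

$$t_k^{-1}\pi_kA^kw=\pi b,\qquad\text{where }b=\tau-q+\epsilon^2\big(\ell\cdot(\tau-q)\big)e.$$

The vector $b+(\pi-\pi_k)b-t_k^{-1}A^kw$ is annihilated by $\pi_k$ and has norm $O(|w|)$. It therefore equals $A^kv$ for some $v\in V$ with $|v|=O(|w|)$.

Set $\omega=t_kw+t_k^2v$. By (5.15),

$$t_k^{-2}\big(A^k\omega+\tfrac12H[\omega]\big)=\tau+\epsilon^2(\ell\cdot\tau)e-\kappa|w|^2e+O(\epsilon^2)|w|^2+o(1)(|\tau|+|w|^2).$$

The value of $\sigma_\Delta$ at this vector is at most

$$-(\epsilon^2-o(1))|\tau|-(\epsilon-O(\epsilon^2)-o(1))|w|^2\le-\tfrac12\epsilon|w|^2.$$

Since $|\omega|=(1+o(1))t_k|w|\to0$, this contradicts (3.3).

If $z\notin W$, we conclude that (5.10) has only the solution $0$. If $z\in W$, each nonzero solution $w$ satisfies $|w+2z|<1$ by (5.11). The vector $w'=-2z-w$ is then also a solution, because $H'[z+w']=H'[z+w]$. It has $|w'|<1$, hence $|w'+2z|>1$, and so it must be zero. Thus $z+w=-z$. In both cases (5.4) holds for $H'$. ∎

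**Proof of Theorem 4.** The multifunction $H\mapsto\{0\}\cup\operatorname{cl}\Lambda^\sharp(H)$ has closed values, and its graph is semialgebraic by the Tarski–Seidenberg theorem. A closed-valued semialgebraic multifunction on a Euclidean space is continuous outside a semialgebraic set of lower dimension (Daniilidis and Pang [6]). Remove the closure of that set from $\Omega_1$, and call the result $\Omega$.

For $H\in\Omega$, Proposition 7 and this continuity give

$$\Lambda^*(H)\subset\{0\}\cup\operatorname{cl}\Lambda^\sharp(H).$$

For a problem satisfying the hypotheses, Theorem 2 gives $\{0\}\ne\Lambda(u)\subset\Lambda^*(H)$. The cone $\Lambda^\sharp(H)$ is therefore nonempty, and its closure contains $0$. Condition (4.1) holds by Proposition 6(a), so Proposition 5 gives $\operatorname{cl}\Lambda^\sharp(H)\subset\Lambda(u)$. This proves (5.5). The other assertions follow from (2.1), (1.2) and (1.3). ∎

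**Remark.** Pointedness is itself generic when there are enough variables, in analogy with the genericity of 2-normal mappings in [1]. Let $r$ be $|I|$ minus the rank of the active constraint gradients at $x$. *If $\dim M(x)\ge r(r+2)$, then $\Omega$ can be chosen so that Theorem 4 needs no pointedness assumption.*

Only $r\ge1$ requires an argument. Each $M\in\mathcal M(u,x)$ has codimension at most $r$ in $M(x)$. Hence, for $y\in K_0^2(u,x)$, the form $(0,y)\cdot H$ has at most $r$ negative eigenvalues on $M(x)$. These vectors $y$ lie in a fixed space of dimension $r$. If pointedness fails, Carathéodory's theorem gives at most $r+1$ nonzero ones with sum zero. Each of their forms then has at most $r^2$ positive eigenvalues, and so has nullity at least $r$. Forms of such nullity have codimension $r(r+1)/2$, which exceeds the dimension $r-1$ of the sphere of normalized vectors $y$. Thus $H$ lies in a semialgebraic set of lower dimension.

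**Example 1.** Let $n=2$, $m=s=3$, $a=(1,-1,-1)$, and

$$f_0(x)=x_2,\qquad f_i(x)=-x_2+a_ix_1^2+b_ix_1x_2\quad(i=1,2,3),$$

where $b$ is $(0,1,1)$ or $(0,1,-1)$. The first constraint ensures (1.1) and $X(0)=\{0\}$. Here $W$ is the $x_1$-axis,

$$D=\{v\mid v_0+v_i\le0\text{ for }i=1,2,3\},$$

and (4.1) holds. The Kuhn–Tucker vectors form the unit simplex $S$, and $K_0^2(0,0)=\{0\}$. Since $M((t,0))=\{0\}$ for small $t\ne0$, we have $K^2(0,0)=S$. Theorem 1 therefore excludes no multiplier for either choice of $b$.

*Take $b=(0,1,1)$.* Suppose $y\in K^*(0,0)$ has $y_1<\frac12$. By (3.2), $z^k\ne0$ for large $k$, so (5.9) and (5.2) hold along a subsequence. Substituting $t_kw+t_k^2v$ in (3.3) shows that $\Phi(w)\notin\operatorname{int}D$ for all $w\in W$, with $\Phi$ as in (5.7).

Equation (5.2) reads $2z_1(2y_1-1)+z_2(1-y_1)=0$. We may rescale $z$, with a change of sign if necessary, so that

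$$z_2=1,\qquad 2z_1=\frac{1-y_1}{1-2y_1}\ge1.$$

For $w_1=\frac12-2z_1<0$ we then get $\Phi(w)=\frac12w_1(0,1,1,1)\in\operatorname{int}D$, a contradiction. On the other hand, every $y\in S$ with $y_1>\frac12$ belongs to $K^\sharp(0,0)$, with $z=0$. Theorem 2 and Proposition 5 give

$$\partial p(0)=Y(0)=K^*(0,0)=\{y\in S\mid y_1\ge\tfrac12\}.$$

*Take $b=(0,1,-1)$.* For $y\in S$ with $y\cdot a\neq0$, choose $z=(z_1,1)$ satisfying (5.2). For $w\in W$, the vectors $H(z,w)$ and $\Phi(w)$ have zero objective component, and their constraint components are

$$w_1(2z_1a+b)\qquad\text{and}\qquad w_1((2z_1+w_1)a+b).$$

Both are orthogonal to $(\frac12,\frac14,\frac14)$, and both are nonzero when $w_1\ne0$. So neither vector lies in $D$, and (5.3) and (5.4) hold. Proposition 5 gives $\partial p(0)=Y(0)=S$.

The two problems have the same gradients and the same Hessians on $W$. The mixed derivatives account for the difference. The second problem also shows that the estimate attributed to Gollan at the end of [11] cannot hold in the form quoted there, since with $w=(1,0)$ it would force $y_1\ge\frac12$ on $\partial p(0)$.

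**Example 2.** An exceptional set of Hessians is needed in Theorem 4. Put $b=0$ in Example 1. Then

$$p(u)=\max\{u_1,\ \tfrac12(u_1+u_2),\ \tfrac12(u_1+u_3)\},$$

so $y_1\ge\frac12$ on $Y(0)$.

Now add $x_1x_2^2$ to $f_2$ and subtract it from $f_3$. This preserves $A$ and $H$. Let $u=(t-t^6,t,t)$ with small $t>0$. A feasible point with $x_2\le t$ must satisfy

$$|x_1|\le t^3,\qquad x_2\ge t-t^6,\qquad|x_1|x_2^2\le x_1^2.$$

Hence $(0,t)$ is the unique solution. Its active gradients are independent, and its multiplier vector is $(0,\frac12,\frac12)$. By Theorem 1 this vector lies in $Y(u)$. Letting $t\downarrow0$ puts it in $Y(0)$.

**Example 3.** If $W$ is not a subspace, second derivatives can fail to determine $Y(u)$ for an open set of Hessians. Let $n=1$, $m=s=2$, and

$$f_0(x)=h_0x^2+cx^3,\qquad f_1(x)=h_1x^2,\qquad f_2(x)=x+h_2x^2,\qquad h_0<0<h_1.$$

Then $X(0)=\{0\}$, $W=(-\infty,0]$, and $K_0^2(0,0)$ is pointed. For small $u$, a nonempty feasible set is an interval $[-r,r']$ with $r'\le r$.

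If $c>0$, the point $-r$ is optimal. A proximal subgradient $y$ of $p$ satisfies the classical first- and second-order conditions there, as in (2.3). These give $h_0+y_1h_1\ge0$, by stationarity when $r>0$ and by the second-order condition when $r=0$. Passing to limits, we get $y_1\ge-h_0/h_1>0$ on $Y(0)$.

If $c<0$, take $r>0$ small and $r'$ slightly less than $r$, so that $f_0(r')<f_0(-r)$. Then $r'$ is the unique solution, and only the second constraint is active. Its multiplier vector $(0,-f_0'(r')/f_2'(r'))$ tends to $0$ with $r$. Thus $0\in Y(0)$, although $T$, $A$ and $H$ are the same as for $c>0$.

## References

[1] A.V. Arutyunov, "Second-order conditions in extremal problems. The abnormal points", *Transactions of the American Mathematical Society* 350 (1998) 4341–4365.

[2] A.V. Arutyunov, "Implicit function theorem as a realization of the Lagrange principle. Abnormal points", *Sbornik: Mathematics* 191 (2000) 1–24.

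[3] A.V. Arutyunov and D.Yu. Karamzin, "Necessary optimality conditions for abnormal problems with geometric constraints", *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki* 47 (2007) 364–375 (in Russian).

[4] K. Bai and J.J. Ye, "Directional subdifferential of the value function", arXiv:2211.12597.

[5] J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).

[6] A. Daniilidis and C.H.J. Pang, "Continuity of set-valued maps revisited in the light of tame geometry", arXiv:0905.0373.

[7] J. Gauvin, "The generalized gradient of a marginal function in mathematical programming", *Mathematics of Operations Research* 4 (1979) 458–463.

[8] V. Guillemin and A. Pollack, *Differential topology* (Prentice-Hall, Englewood Cliffs, NJ, 1974).

[9] A.D. Ioffe, "Necessary and sufficient conditions for a local minimum. 3: Second-order conditions and augmented duality", *SIAM Journal on Control and Optimization* 17 (1979) 266–288.

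[10] W.F. Mascarenhas, "A simple canonical form for nonlinear programming problems and its use", *Journal of Optimization Theory and Applications* 181 (2019) 456–469.

[11] R.T. Rockafellar, "Marginal values and second-order necessary conditions for optimality", *Mathematical Programming* 26 (1983) 245–286.

[12] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis* (Springer, Berlin, 1998).

[13] J.J. Ye and J. Zhang, "Enhanced Karush–Kuhn–Tucker condition and weaker constraint qualifications", *Mathematical Programming* 139 (2013) 353–381.
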